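\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}

\begin{document}

\title{Optimal I.I.D. Signalling for Covert Communications over AWGN Channels under Reverse KL and R\'enyi Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which i.i.d. input maximizes mutual information in covert communications over real additive white Gaussian noise channels with an average power limit. Let $p_0$ and $p_1$ be the densities of one observation at the warden without and with transmission. Yan, Cong, Hanly and Zhou showed that the best input is Gaussian under a bound on $\D(p_1\|p_0)$, and left open what it is under a bound on $\D(p_0\|p_1)$. We treat the $\alpha$-divergence of every real order, which covers these two constraints ($\alpha=1$ and $\alpha=0$) and all R\'enyi constraints of finite positive order, for arbitrary noise variances. The optimal input is unique, and we determine its rescaled limit in distribution as the budget $\delta$ tends to zero. The limit is the Laplace law under $\D(p_0\|p_1)\le\delta$, a variance-gamma law for every $\alpha<1$, and an explicit finite constellation for every $\alpha>1$. For $\alpha\ne1$ the gain over Gaussian signalling is of order $\delta^{3/2}$, and we find its constant. At any budget that excludes the full-power Gaussian input, the optimal input is discrete for $\alpha\neq1$, with infinitely many mass points if $\alpha<1$ and finitely many if $\alpha>1$. Finally, binary antipodal signalling is exactly optimal when $\alpha>5/3$ and $\delta$ is small enough.
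\end{abstract}

\section{Introduction}

In covert communications, a transmitter (Alice) sends information to a receiver (Bob) while a warden (Willie) tests whether she is transmitting at all. Over additive white Gaussian noise (AWGN) channels, the amount of information that can be hidden in $N$ channel uses grows like $\sqrt N$ \cite{bash}, and the constant in this law is known under a Kullback-Leibler (KL) constraint \cite{wang}; see also \cite{bloch}. This constant says little about which signalling Alice should use. Both Gaussian signalling and binary phase-shift keying (BPSK) attain it \cite{wang,zhang}.

Yan, Cong, Hanly and Zhou \cite{yan} asked the finer question of which i.i.d. input maximizes the mutual information at a given covertness level. Let $p_0$ and $p_1$ be Willie's likelihood functions without and with transmission. The main theorem of \cite{yan} states that the answer under $\D(p_1\|p_0)\le\delta$ is a zero-mean Gaussian input, a fact that also underlies the AWGN converse in \cite{wang}. Under the reverse constraint $\D(p_0\|p_1)\le\delta$, they argued in the case of equal noise variances that Gaussian inputs are not optimal, and they found better skew-normal inputs numerically. They left the optimal signalling as an open problem.

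The problem was noted again in \cite{bendary}. Ma \emph{et al.} \cite{ma} optimized the probabilities of a fixed constellation numerically under both KL constraints. With a peak power limit and a KL constraint, the optimal input was shown in \cite{peak} to lie on finitely many spheres. For noncoherent Rayleigh fading, Qi and Koch \cite{qi} recently proved that the two KL constraints give the same square-root-law constant. To our knowledge, neither the structure nor the limiting shape of the optimal AWGN input has been found for the reverse constraint without a peak limit.

We determine both, for the whole family of $\alpha$-divergences $F_\alpha$, in which $F_1=\D(p_1\|p_0)$ and $F_0=\D(p_0\|p_1)$. As in \cite{yan}, inputs are i.i.d. and the objective is mutual information. We impose an average power limit $\bar P$, because without one the mutual information under the reverse constraint is unbounded (Proposition~\ref{prop:gap}). The noise variances at Bob and Willie are arbitrary. Our contributions are as follows.
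\begin{itemize}
\item We find the limit in distribution of the rescaled optimal input as $\delta\to0$, for every real $\alpha$ (Theorem~\ref{thm:main}). For the reverse KL constraint it is the \textbf{Laplace} law. It is variance-gamma for all $\alpha<1$ and an explicit finite constellation for all $\alpha>1$. The Gaussian law of \cite{yan} is the transition point between these two regimes.
\item We find the maximum mutual information up to $o(\delta^{3/2})$. Under the reverse KL constraint it exceeds the Gaussian value by $(\frac32+o(1))(\sigma_w^2/\sigma_b^2)\delta^{3/2}$, where $\sigma_w^2$ and $\sigma_b^2$ are the noise variances. This is a third-order term, so it does not change the square-root-law constant.
\item For every $\alpha\ne1$ and every budget that excludes $\N(0,\bar P)$, we prove that the optimal input is discrete, with finite support if and only if $\alpha>1$ (Theorem~\ref{thm:discrete}). In particular, no input with a density, Gaussian or skew-normal, is then optimal.
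\item For $\alpha>5/3$, which includes the $\chi^2$ constraint, we prove that BPSK is exactly optimal for all small $\delta$ (Theorem~\ref{thm:bpsk}). The threshold $5/3$ cannot be lowered.
\item We give sharp first-order asymptotics in two regimes where Gaussian signalling loses an unbounded factor: the reverse KL constraint as $\bar P\to\infty$, and a vanishing total variation constraint on a single observation (Proposition~\ref{prop:gap}).
\end{itemize}

Several of our tools come from earlier work. Proving discreteness through an analytic optimality condition is Smith's method \cite{smith}; see \cite{duty,fahs} for versions without a peak limit. Gauss quadratures were used as constellations by Wu and Verd\'u \cite{wu}, Hermite expansions around Gaussian laws by Abbe and Zheng \cite{abbe}, and rare large symbols are the flash signals of Verd\'u \cite{verdu}. The main new step is an induction that identifies the moments of the optimal input one at a time, although their effect on the mutual information is of ever higher order in $\delta$.

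Section~\ref{sec:model} gives the model and the optimality conditions. Section~\ref{sec:limit} treats a vanishing budget and Section~\ref{sec:fixed} a fixed one. Section~\ref{sec:gauss} examines the loss of Gaussian signalling, and Section~\ref{sec:conc} concludes.

\emph{Notation:} Logarithms are natural and $h_b$ is the binary entropy function. We write $m_j(\mu)$ for the $j$-th moment of a law $\mu$ and $e_x$ for the point mass at $x$. The variable $\w$ is $\N(0,1)$. The Hermite polynomials are defined by $e^{xy-x^2/2}=\sum_jH_j(y)x^j/j!$, so that $\E[H_j(x+\w)]=x^j$. The positive constants $c$ and $C$ may change from line to line. They may depend on fixed parameters, but not on the variable that tends to a limit.

\section{System Model}\label{sec:model}

\subsection{Channel Model}

Alice sends i.i.d. real symbols with law $\mu$. In one channel use Bob receives $\z=\x+\mathbf n_b$, and Willie decides between
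\begin{align*}
\mathcal H_0:\ \y=\mathbf n_w,\qquad\qquad \mathcal H_1:\ \y=\x+\mathbf n_w .
\end{align*}
Here $\x\sim\mu$, $\mathbf n_b\sim\N(0,\sigma_b^2)$ and $\mathbf n_w\sim\N(0,\sigma_w^2)$ are independent. We measure amplitudes in units of $\sigma_w$. Thus $\sigma_w^2=1$ and $\sigma_b^2=1/s$, where $s\in(0,\infty)$ is the ratio of Willie's noise variance to Bob's.

\subsection{Covertness Constraints at Willie}

Willie's likelihood ratio is
\begin{align*}
L_\mu(y)=\frac{p_1(y)}{p_0(y)}=\int e^{xy-x^2/2}\,d\mu(x).
\end{align*}
Inside an expectation, $L_\mu$ without an argument means $L_\mu(\w)$. If $\mu$ is symmetric, then $L_\mu(y)=\int\cosh(xy)e^{-x^2/2}d\mu$ is even and $L_\mu\ge L_\mu(0)>0$. If also $\mu\neq e_0$, then $L_\mu$ increases at least exponentially in $|y|$.

For $\alpha\in\mathbb R$, let $f$ be the convex function with $f(1)=f'(1)=0$ and $f''(u)=u^{\alpha-2}$, that is,
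\begin{align*}
f(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)},\qquad f'(u)=\frac{u^{\alpha-1}-1}{\alpha-1}.
\end{align*}
Such formulas are read as limits at $\alpha=0,1$. The $\alpha$-divergence is $F_\alpha(\mu)=\E[f(L_\mu)]$. In particular,
\begin{align*}
F_0=\D(p_0\|p_1),\qquad F_1=\D(p_1\|p_0),\qquad F_2=\tfrac12\chi^2(p_1\|p_0).
\end{align*}
For $\alpha\notin\{0,1\}$ we have $1+\alpha(\alpha-1)F_\alpha=\int p_1^\alpha p_0^{1-\alpha}$. Hence a bound on the R\'enyi divergence $\D_\alpha(p_1\|p_0)$ with $\alpha>0$, or on $\D_{1-\alpha}(p_0\|p_1)$ with $\alpha<1$, is a bound on $F_\alpha$. KL and R\'enyi divergences add over i.i.d. channel uses. A fixed budget for $N$ uses therefore becomes $F_\alpha\le\delta$ with $\delta$ of order $1/N$.

We use two properties of $f$:
\begin{align}\label{eq:f}
uf'(u)=\alpha f(u)+u-1,\qquad f(u)\ge c\,\frac{(u-1)^2}{u+1}.
\end{align}
The inequality holds because $f(u)(u+1)/(u-1)^2$ is continuous and positive on $(0,\infty)$, with positive or infinite limits at both ends. With the Cauchy-Schwarz inequality, it bounds the total variation, and hence Willie's detection performance:
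\begin{align}\label{eq:tv}
\mathcal V_T(p_0,p_1)=\tfrac12\E|L_\mu-1|\le C\sqrt{F_\alpha(\mu)}.
\end{align}
Since $\E[e^{-(x+\w)^2/2}]=2^{-1/2}e^{-x^2/4}$, we also have
\begin{align}\label{eq:test}
\int(1-e^{-x^2/4})\,d\mu\le\sqrt2\,\mathcal V_T(p_0,p_1).
\end{align}

\subsection{Mutual Information}

Write $I(\mu)=I(\x;\z)$, and recall that $I(\mu)\le\frac12\log(1+sm_2(\mu))$, with equality only for zero-mean Gaussian $\mu$. For $\delta,\bar P\in(0,\infty)$ we study the problem
\begin{subequations}\label{opt}
\begin{align}
I_\alpha^*=\max_\mu\ \ &I(\mu),\\
\text{s.t.}\ \ &F_\alpha(\mu)\le\delta,\\
&m_2(\mu)\le\bar P .
\end{align}
\end{subequations}
We denote by $I^{G}_\alpha$ the maximum over Gaussian signalling, that is, over the feasible laws $\N(0,P)$.

Suppose that $m_2(\mu)\le\bar P$ and $\tau=\mu(|x|>A)<1$. Let $\mu_A$ be $\mu$ conditioned on $[-A,A]$. Revealing to Bob whether $|\x|>A$ gives
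\begin{align}\label{eq:split}
I(\mu)\le I(\mu_A)+\omega(\tau),\qquad \omega(\tau)=h_b(\tau)+\frac\tau2\log\Big(1+\frac{s\bar P}\tau\Big).
\end{align}
The function $\omega$ increases on $[0,\frac12]$, and $\omega(\tau)\sim\frac32\tau\log\frac1\tau$ as $\tau\to0$.

\subsection{Optimality Conditions}

Let $G_v[g](x)=\E[g(x+\sqrt v\,\w)]$. If this converges absolutely for all real $x$, it is $e^{-x^2/(2v)}$ times a two-sided Laplace transform. It is then an entire function of $x$, it determines $g$ almost everywhere, and $G_v[g]=G_u[G_{v-u}[g]]$ for $0<u<v$.

Let $\mathcal M$ be the convex set of laws with finite $m_2$ and finite $F_\alpha$. It contains all compactly supported laws. Let $r_\nu$ be the density of $\z$ and $\nu^s$ the law of $\sqrt s\,\x$ when $\x\sim\nu$. For symmetric $\nu\in\mathcal M$ define
\begin{align}\label{eq:di}
d_\nu=G_1[f'(L_\nu)],\qquad
i_\nu(x)=\D\big(\N(x,1/s)\,\|\,r_\nu\big)=\frac{sx^2}2-G_1[\log L_{\nu^s}](\sqrt s\,x).
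\end{align}
Convexity of the KL divergence gives $i_\nu(x)\le\frac s2(x^2+m_2(\nu))$. Also $I(\mu)\le\int i_\nu\,d\mu$, with equality for $\mu=\nu$. By \eqref{eq:f}, $\int d_\nu\,d\nu=\E[L_\nu f'(L_\nu)]=\alpha F_\alpha(\nu)$. The identity $f(u)=f(v)+f'(v)(u-v)+v^\alpha f(u/v)$ gives, for every $\mu\in\mathcal M$,
\begin{align}\label{eq:breg}
F_\alpha(\mu)=F_\alpha(\nu)+\int d_\nu\,d(\mu-\nu)+B(\mu,\nu),\qquad B(\mu,\nu)=\E\big[L_\nu^\alpha f(L_\mu/L_\nu)\big]\ge0 .
\end{align}
All terms are finite, because $f'(L_\nu)$ is bounded below and $B\ge0$. The choice $\mu=e_x$ shows that $d_\nu$ is finite everywhere. Thus $d_\nu$ and $i_\nu$ are entire.

For $\lambda,\gamma\ge0$ put
\begin{align*}
J(\mu)=\lambda F_\alpha(\mu)+\gamma m_2(\mu)-I(\mu),\qquad \Psi_\nu(x)=\lambda d_\nu(x)+\gamma x^2-i_\nu(x).
\end{align*}
The relations above combine into
\begin{align}\label{eq:tangent}
J(\mu)\ge J(\nu)+\int\Psi_\nu\,d(\mu-\nu)+\lambda B(\mu,\nu).
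\end{align}

\begin{proposition}\label{prop:kkt}
Problem \eqref{opt} has a unique solution $\mu^*$. It is symmetric and differs from $e_0$. There are $\lambda,\gamma\ge0$ such that $\mu^*$ minimizes $J$ over $\mathcal M$, $\lambda F_\alpha(\mu^*)=\lambda\delta$, $\gamma m_2(\mu^*)=\gamma\bar P$, and
\begin{align}\label{eq:kkt}
\Psi_{\mu^*}(x)\ge c^*\triangleq\alpha\lambda\delta+\gamma\bar P-I_\alpha^*\qquad\text{for all }x\in\mathbb R,
\end{align}
with equality on the support of $\mu^*$. If $F_\alpha(\N(0,\bar P))>\delta$, then $\lambda>0$.
\end{proposition}
\begin{IEEEproof}
Weak convergence of laws implies pointwise convergence of $L_\mu$ and $r_\mu$. By Fatou's lemma the feasible set is weakly closed. It is also tight, hence compact. The densities $r_\mu$ are uniformly bounded, and $|r_\mu\log r_\mu|\le(C+|z|)r_\mu+e^{-|z|/2}$. The power limit therefore makes the tails of the entropy integral uniformly small, so $I$ is continuous on the feasible set and has a maximizer. Entropy is strictly concave and $r_\mu$ determines $\mu$, so the maximizer is unique. It is symmetric because the problem is invariant under $x\mapsto-x$. It is not $e_0$, since $(1-t)e_0+te_1$ is feasible for small $t>0$.

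The law $e_0$ satisfies both constraints strictly. The Lagrange multiplier theorem for convex programs with a strictly feasible point \cite[Sec.~8.3]{luenberger} gives $\lambda$ and $\gamma$, the minimality of $J(\mu^*)$, and the two slackness equations. The right derivative of $J((1-t)\mu^*+te_x)$ at $t=0$ is $\Psi_{\mu^*}(x)-\int\Psi_{\mu^*}d\mu^*$. Here we may differentiate under the integrals by monotone convergence, since $f(u)$ and $u\log u$ are convex. The derivative is nonnegative and $\int\Psi_{\mu^*}d\mu^*=c^*$. This gives \eqref{eq:kkt}, with equality $\mu^*$-almost everywhere and hence, by continuity, on the support.

If $\lambda=0$, then $\mu^*$ maximizes $I$ over all $\mu\in\mathcal M$ with $m_2(\mu)\le\bar P$. Truncations of $\N(0,\bar P)$ then show that $I(\mu^*)=\frac12\log(1+s\bar P)$. Hence $\mu^*=\N(0,\bar P)$, and this law is feasible.
\end{IEEEproof}

\section{With $F_\alpha\le\delta$ as the Covertness Constraint: Vanishing Budget}\label{sec:limit}

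In this section we identify the optimal signalling as $\delta\to0$. We first describe the limit. Define $M^*$ by $f'(M^*(t))=t^2/2$ near $t=0$, so that
\begin{align}\label{eq:Mstar}
M^*(t)=\Big(1+\frac{(\alpha-1)t^2}2\Big)^{\frac1{\alpha-1}}=\sum_{j\ge0}\frac{a_jt^j}{j!},\qquad a_{2k}=(2k-1)!!\prod_{j=0}^{k-1}\big(1-j(\alpha-1)\big).
\end{align}
The odd $a_j$ vanish, $a_2=1$ and $a_4=3(2-\alpha)$. Let $\Delta_k=\det(a_{i+j})_{0\le i,j\le k}$. We define a unit-variance random variable $\mathbf u_\alpha$ as follows.
\begin{itemize}
\item For $\alpha<1$, let $\mathbf u_\alpha=\sqrt{\mathbf v}\,\w$, where $\mathbf v$ is independent of $\w$ and has the gamma law with mean $1$ and shape $1/(1-\alpha)$. This variance-gamma variable has moment generating function $M^*$.
\item For $\alpha=1$, let $\mathbf u_1=\w$, which again has moment generating function $M^*$.
\item For $\alpha>1$, some $a_{2k}$ is nonpositive, so there is a least index $n=n(\alpha)$ with $\Delta_n\le0$. Let $\mathbf u_\alpha$ have the unique $n$-point law with moments $a_0,\dots,a_{2n-1}$. This is the Gauss quadrature of these moments, recalled in Section~\ref{sec:moments}.
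\end{itemize}
We have $\Delta_0=\Delta_1=1$, $\Delta_2=5-3\alpha$ and $\Delta_3=3(5-3\alpha)(2-\alpha)(9-7\alpha)$. Thus $\mathbf u_\alpha=\pm1$ for $\alpha\ge5/3$. For $9/7\le\alpha<5/3$, it takes each of the values $\pm\sqrt{a_4}$ with probability $1/(2a_4)$ and is otherwise zero. Each $\Delta_k$ is a polynomial in $\alpha$ that is positive at $\alpha=1$, so $n(\alpha)\to\infty$ as $\alpha\downarrow1$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in\mathbb R$ and $s,\bar P\in(0,\infty)$, and let $\x^*$ have the law $\mu^*$ that solves \eqref{opt}. As $\delta\to0$,
\begin{align}\label{eq:limit}
(4\delta)^{-1/4}\,\x^*\ \longrightarrow\ \mathbf u_\alpha\qquad\text{in distribution},
\end{align}
and
\begin{align}\label{eq:gain}
I_\alpha^*-I_\alpha^{G}=s\,g(\alpha)\,\delta^{3/2}+o(\delta^{3/2}),\qquad
g(\alpha)=\begin{cases}\frac32(\alpha-1)^2,&\alpha\le5/3,\\[2pt] 2\alpha-\frac83,&\alpha\ge5/3.\end{cases}
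\end{align}
\end{theorem}

The proof takes four steps. In Section~\ref{sec:weak} we derive expansions for weak bounded signals, which serve as competitors to $\mu^*$. In Section~\ref{sec:tail} we remove the large symbols of $\mu^*$. In Section~\ref{sec:moments} we find the normalized moments of the remaining law, and in Section~\ref{sec:power} its power.

\subsection{Expansions for Weak Signals}\label{sec:weak}

Let $\mathcal S_K(P)$ be the set of symmetric laws $\nu$ on $[-K\sqrt P,K\sqrt P]$ with $m_2(\nu)=P$. For such a law put $\kappa=m_4(\nu)/P^2$ and $M_\nu(t)=\int e^{tx/\sqrt P}d\nu$.

\begin{lemma}\label{lem:weak}
Fix $K$ and let $P\to0$. Uniformly in $\nu\in\mathcal S_K(P)$,
\begin{align}
F_\alpha(\nu)&=\Phi_\kappa(P)+O(P^5),\qquad I(\nu)=\tfrac12\log(1+sP)+O(P^4),\label{eq:FI}\\
\Phi_\kappa(P)&\triangleq\frac{P^2}4+\frac{\alpha-2}6P^3+\Big[\frac{(\kappa-a_4)^2}{48}-\frac{(\alpha-2)(\alpha+3)}{32}\Big]P^4.\notag
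\end{align}
If $j\ge1$ is fixed and $T\sqrt P\to0$, then, uniformly also in $|x|\le T$,
\begin{align}\label{eq:der}
d_\nu^{(j)}(x)=P^{j/2}\big[(f'\circ M_\nu)^{(j)}(0)+o(1)\big],\qquad \frac{d^j}{dx^j}\Big(i_\nu(x)-\frac{sx^2}2\Big)=O(P^{j/2}).
\end{align}
\end{lemma}
\begin{IEEEproof}
Taylor's theorem in $x$, applied to $e^{xy-x^2/2}$, gives
\begin{align*}
L_\nu-1=\frac P2H_2+\frac{\kappa P^2}{24}H_4+P^3R,\qquad |R(y)|\le Ce^{C|y|}.
\end{align*}
Since $\E[L_\nu H_2(\w)]=P$, the function $R$ is orthogonal to $H_2$. Under $\N(0,1)$, the means of $H_2^2$, $H_2^3$, $H_2^4$, $H_4^2$ and $H_2^2H_4$ are $2$, $8$, $60$, $24$ and $24$. Up to errors $O(P^5)$ we obtain
\begin{align*}
\E[(L_\nu-1)^2]=\frac{P^2}2+\frac{\kappa^2P^4}{24},\qquad \E[(L_\nu-1)^3]=P^3+\frac{3\kappa P^4}4,\qquad \E[(L_\nu-1)^4]=\frac{15P^4}4 .
\end{align*}
The fourth-order Taylor polynomial of $f(1+u)$ is $\frac12u^2+\frac{\alpha-2}6u^3+\frac{(\alpha-2)(\alpha-3)}{24}u^4$. For small $P$ we have $\frac12\le L_\nu(y)\le e^{|y|}$, so the remainder at $u=L_\nu(y)-1$ is at most $CP^5e^{C|y|}$ in absolute value. Substituting and completing the square in $\kappa$ gives the expansion of $F_\alpha$. By \eqref{eq:di}, $I(\nu)=sP/2-F_1(\nu^s)$, so the case $\alpha=1$ gives the expansion of $I$.

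Next, $L_\nu(y)=\tilde M(\sqrt P\,y)$, where $\tilde M(t)=\int e^{tx/\sqrt P-x^2/2}d\nu$. We have $\frac12\le\tilde M(t)\le e^{K|t|}$ and $|\tilde M^{(l)}|\le K^l\tilde M$ for all $l$. Hence each fixed derivative of $f'\circ\tilde M$ is bounded by $Ce^{C|t|}$. It follows that
\begin{align*}
P^{-j/2}d_\nu^{(j)}(x)=\E\big[(f'\circ\tilde M)^{(j)}(\sqrt P(x+\w))\big]=(f'\circ\tilde M)^{(j)}(0)+O\big(\sqrt P(T+1)\big).
\end{align*}
Since $\tilde M^{(l)}(0)=M_\nu^{(l)}(0)+O(P)$, the first part of \eqref{eq:der} follows. The second part is the first one applied to $\nu^s$ with $\alpha=1$, by \eqref{eq:di}.
\end{IEEEproof}

\subsection{Large Symbols Are Rare}\label{sec:tail}

For the rest of this section, $\lambda$ and $\gamma$ are the multipliers of Proposition~\ref{prop:kkt}, $\delta$ is small, and
\begin{align*}
\rho=2\sqrt\delta,\qquad T=\log(1/\rho),\qquad \tau=\mu^*(|x|>T).
\end{align*}
Let $\mu_T$ be $\mu^*$ conditioned on $[-T,T]$, and let $P=m_2(\mu_T)$. We write $O(\rho^\infty)$ for a quantity that is $O(\rho^k)$ for every $k$.

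\begin{lemma}\label{lem:tail}
As $\delta\to0$, we have $\lambda\to\infty$, $\tau=O(\rho^\infty)$, $c\rho\le P\le C\rho T^2$, and
\begin{align}\label{eq:bulk}
F_\alpha(\mu_T)\le\delta+O(\rho^\infty),\qquad I_\alpha^*\le I(\mu_T)+O(\rho^\infty),\qquad J(\mu_T)\le J(\mu^*)+O(\rho^\infty).
\end{align}
\end{lemma}
\begin{IEEEproof}
We first bound the multipliers. By \eqref{eq:tv} and \eqref{eq:test}, $\int\min(x^2,1)\,d\mu^*\le C\rho$. Hence $L_{\mu^*}(0)\to1$ and $P\le C\rho T^2$, and \eqref{eq:split} with $A=1$ gives $I_\alpha^*\le C\rho T$. Since $J(\mu^*)\le J(e_0)=0$, we get $\lambda\delta+\gamma\bar P\le C\rho T$. Thus
\begin{align*}
\lambda\le CT/\rho,\qquad \gamma\to0,\qquad c^*\to0 .
\end{align*}
Comparing $\mu^*$ with BPSK of power $p=\rho T^2$ and using \eqref{eq:FI} gives $-C\rho T\le J(\mu^*)\le\lambda p^2+\gamma p-sp/3$. Dividing by $p$ shows that $\lambda\ge s/(4\rho T^2)$.

We next bound $\tau$. Define $y_0>0$ by $L_{\mu^*}(y_0)=2$. For $T<|x|<y_0$ we have $\cosh(xy_0)e^{-x^2/2}\ge\frac12e^{T^2/2}$. Therefore
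\begin{align*}
\mu^*(T<|x|<y_0)\le4e^{-T^2/2}=O(\rho^\infty).
\end{align*}
Now let $x$ be a support point with $|x|\ge y_0$. Then $|x+\w|\ge y_0$ with probability at least $\frac12$, so
\begin{align*}
d_{\mu^*}(x)\ge\tfrac12f'(2)+f'(L_{\mu^*}(0))\ge\tfrac14f'(2).
\end{align*}
Put $\Lambda=\lambda f'(2)/8$. Equality in \eqref{eq:kkt} gives $i_{\mu^*}(x)\ge2\Lambda-1$. On the other hand, let $E$ be a unit interval containing $x$. Keeping only the contribution of $E$ to $r_{\mu^*}$ and using convexity of the KL divergence, we get $i_{\mu^*}(x)\le-\log\mu^*(E)+s/2$. Hence $\mu^*(E)\le Ce^{-2\Lambda}$. We cover $[-e^\Lambda,e^\Lambda]$ by unit intervals and use the power limit outside it. This gives
\begin{align*}
\mu^*(|x|\ge y_0)\le Ce^{-\Lambda}+\bar Pe^{-2\Lambda}=O(\rho^\infty),
\end{align*}
and so $\tau=O(\rho^\infty)$.

Finally, $L_{\mu_T}(0)\ge L_{\mu^*}(0)\ge\frac12$, so $d_{\mu_T}\ge f'(\frac12)$. By \eqref{eq:breg} with $\nu=\mu_T$,
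\begin{align*}
F_\alpha(\mu^*)\ge F_\alpha(\mu_T)+\tau\big(f'(\tfrac12)-\alpha F_\alpha(\mu_T)\big),
\end{align*}
which implies $F_\alpha(\mu_T)\le F_\alpha(\mu^*)+C\tau$. Also $I_\alpha^*\le I(\mu_T)+\omega(\tau)$ and $P\le m_2(\mu^*)$. Together with $\lambda\le CT/\rho$, these inequalities give \eqref{eq:bulk}. By \eqref{eq:FI}, BPSK of power $\rho/2$ is feasible. Hence $c\rho\le I_\alpha^*\le sP/2+O(\rho^\infty)$, which gives the lower bound on $P$.
\end{IEEEproof}

\subsection{Optimal Moments}\label{sec:moments}

We use the following classical facts on the truncated moment problem \cite[Ch.~1]{akhiezer}. Let $b_0=1,b_1,\dots,b_{2k-1}$ have vanishing odd terms, and let $(b_{i+j})_{0\le i,j<k}$ be positive definite. Let $\underline b$ be the value of $b_{2k}$ at which $\det(b_{i+j})_{0\le i,j\le k}$ vanishes. It is a continuous function of $b_0,\dots,b_{2k-1}$.
\begin{itemize}
\item[(Q1)] Every law with moments $b_0,\dots,b_{2k-1}$ has $2k$-th moment at least $\underline b$. Equality holds for exactly one law, the Gauss quadrature, which is the only $k$-point law with these moments.
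\item[(Q2)] For every $\ell\ge\underline b$, some symmetric law has moments $b_0,\dots,b_{2k-1},\ell$ and support bounded by a continuous function of these numbers.
\end{itemize}
In (Q2) one takes the spectral measure of the associated Jacobi matrix of order $k+1$. Its diagonal is zero and its off-diagonal entries are continuous in the moments, the last one vanishing when $\ell=\underline b$.

From now on $b_j=m_j(\mu_T)/P^{j/2}$. We write $\underline a$ for the value of $\underline b$ formed from $a_0,\dots,a_{2k-1}$, so that $\Delta_k=\Delta_{k-1}(a_{2k}-\underline a)$.

\begin{lemma}\label{lem:step}
Let $k\ge2$. Suppose that $\Delta_0,\dots,\Delta_{k-1}>0$ and that $b_j\to a_j$ as $\delta\to0$ for all $j<2k$. Then $b_{2k}\to\ell^*\triangleq\max(\underline a,a_{2k})$.
\end{lemma}
\begin{IEEEproof}
For small $\delta$, (Q1) and (Q2) apply to $b_0,\dots,b_{2k-1}$. Put $\ell=\max(\underline b,a_{2k})$, so that $\ell\to\ell^*$. By (Q2), there are a constant $K$ independent of $\delta$ and a law $\nu\in\mathcal S_K(P)$ with
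\begin{align*}
m_j(\nu)=m_j(\mu_T)\quad(j<2k),\qquad m_{2k}(\nu)=\ell P^k .
\end{align*}
Since $J(\mu^*)\le J(\nu)$, \eqref{eq:tangent} and \eqref{eq:bulk} give
\begin{align}\label{eq:key}
\int\Psi_\nu\,d(\mu_T-\nu)+\lambda B(\mu_T,\nu)\le O(\rho^\infty).
\end{align}
We estimate the two terms on the left, without assuming that $b_{2k}$ is bounded.

Because $f''(1)=1$, the number $(f'\circ M)^{(2k)}(0)$ equals $M^{(2k)}(0)$ plus a fixed polynomial in the lower derivatives of $M$ at $0$, whenever $M(0)=1$. For $M=M^*$ it vanishes, since $f'\circ M^*$ is quadratic and $k\ge2$. Therefore $(f'\circ M_\nu)^{(2k)}(0)\to\theta\triangleq\ell^*-a_{2k}\ge0$. By \eqref{eq:der} and $\lambda\to\infty$,
\begin{align*}
\Psi_\nu^{(2k)}(x)=\lambda P^k(\theta+o(1))\qquad\text{uniformly for }|x|\le T .
\end{align*}
Both laws are supported in $[-T,T]$, and they agree on polynomials of degree below $2k$. Taylor's theorem thus gives
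\begin{align}\label{eq:lin}
\int\Psi_\nu\,d(\mu_T-\nu)=\frac{\lambda P^{2k}}{(2k)!}\big[\theta(b_{2k}-\ell)+o(1)(b_{2k}+\ell)\big].
\end{align}
Here $\theta(b_{2k}-\ell)\ge0$ for small $\delta$. Indeed, if $\theta>0$, then $\underline a>a_{2k}$, so eventually $\ell=\underline b$, and $b_{2k}\ge\underline b$ by (Q1).

For the second term, $P^k(b_{2k}-\ell)=\E[(L_{\mu_T}-L_\nu)H_{2k}(\w)]$. The Cauchy-Schwarz inequality gives
\begin{align*}
P^{2k}(b_{2k}-\ell)^2\le\E\Big[L_\nu^{\alpha-1}\frac{(L_{\mu_T}-L_\nu)^2}{L_{\mu_T}+L_\nu}\Big]\cdot\int G_1\big[L_\nu^{1-\alpha}H_{2k}^2\big]\,d(\mu_T+\nu).
\end{align*}
The first factor is at most $CB(\mu_T,\nu)$ by \eqref{eq:f}. Since $\frac12\le L_\nu(y)\le e^{K\sqrt P|y|}$ and $T\sqrt P\to0$, the integrand in the second factor is at most $C(1+x^{4k})$ on $[-T,T]$. That factor is therefore at most $C(1+PT^{4k-2})=O(1)$. Hence
\begin{align}\label{eq:quad}
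B(\mu_T,\nu)\ge cP^{2k}(b_{2k}-\ell)^2 .
\end{align}

We substitute \eqref{eq:lin} and \eqref{eq:quad} into \eqref{eq:key} and divide by $\lambda P^{2k}\ge c\rho^{2k}$. The result is
\begin{align*}
(b_{2k}-\ell)^2\le o(1)\,(b_{2k}+\ell+1).
\end{align*}
As $\ell$ is bounded, $b_{2k}-\ell\to0$, which proves the lemma.
\end{IEEEproof}

The odd $b_j$ vanish and $b_2=1$, so the hypothesis of Lemma~\ref{lem:step} holds for $k=2$. In particular,
\begin{align}\label{eq:kurt}
b_4\to\bar\kappa\triangleq\max(1,a_4).
\end{align}
Whenever the hypothesis holds for $k$ and $\Delta_k>0$, we have $\ell^*=a_{2k}$, and so it holds for $k+1$.

If $\alpha\le1$, the $a_j$ are the moments of $\mathbf u_\alpha$, which has infinite support. All $\Delta_k$ are then positive, and $b_j\to a_j$ for every $j$. The law of $\mathbf u_\alpha$ is determined by its moments, because $M^*$ is finite near zero. If $\alpha>1$, the induction reaches $k=n(\alpha)$ and gives $b_{2n}\to\underline a$. The laws of $\x/\sqrt P$ under $\mu_T$ are tight. Any limit point has moments $a_0,\dots,a_{2n-1}$ by uniform integrability, and $2n$-th moment at most $\underline a$ by Fatou's lemma. By (Q1) it is the law of $\mathbf u_\alpha$. Since $\tau\to0$, we conclude in both cases that
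\begin{align}\label{eq:limitP}
\x^*/\sqrt P\longrightarrow\mathbf u_\alpha\qquad\text{in distribution}.
\end{align}

\subsection{Optimal Power and Mutual Information}\label{sec:power}

For fixed $\kappa$, let $P_\kappa\sim\rho$ be the small positive root of $\Phi_\kappa(P_\kappa)=\delta$. Since $\Phi_\kappa'(p)=p/2+O(p^2)$,
\begin{align}\label{eq:root}
P_\kappa=P_{a_4}-\frac{(\kappa-a_4)^2}{24}\rho^3+O(\rho^4).
\end{align}
For $\kappa\ge1$, let $\nu_{\kappa,p}$ put mass $1/(2\kappa)$ at each of $\pm\sqrt{\kappa p}$ and the remaining mass at $0$. Its second and fourth moments are $p$ and $\kappa p^2$.

The law $\nu=\nu_{b_4,P}$ shares its first five moments with $\mu_T$. By \eqref{eq:kurt}, it lies in $\mathcal S_K(P)$ for a fixed $K$, and both laws have sixth moment $O(P^2T^2)$. Taylor's theorem and \eqref{eq:der} with $j=6$ give $\int d_\nu\,d(\mu_T-\nu)=O(P^5T^2)=o(P^4)$. Then \eqref{eq:breg}, \eqref{eq:FI} and \eqref{eq:bulk} yield $\Phi_{\bar\kappa}(P)\le\delta+o(P^4)$. It follows first that $P=O(\rho)$, and then that
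\begin{align*}
P\le P_{\bar\kappa}+o(\rho^3),\qquad I_\alpha^*\le\tfrac12\log(1+sP)+O(\rho^\infty).
\end{align*}
Conversely, by \eqref{eq:FI}, the law $\nu_{\bar\kappa,p}$ with $p=P_{\bar\kappa}-C\rho^4$ is feasible when $C$ is large enough. Its mutual information is $\frac12\log(1+sP_{\bar\kappa})+O(\rho^4)$. Therefore
\begin{align}\label{eq:value}
I_\alpha^*=\tfrac12\log(1+sP_{\bar\kappa})+o(\rho^3),\qquad P=P_{\bar\kappa}+o(\rho^3)\sim2\sqrt\delta .
\end{align}
Together with \eqref{eq:limitP}, this proves \eqref{eq:limit}.

For Gaussian signalling, direct integration gives
\begin{align}\label{eq:gauss}
F_\alpha(\N(0,p))=\frac{(1+p)^{(1-\alpha)/2}\,(1+(1-\alpha)p)^{-1/2}-1}{\alpha(\alpha-1)}
\end{align}
when $(\alpha-1)p<1$, and $F_\alpha=\infty$ otherwise. This expression increases with $p$ and equals $\Phi_3(p)+O(p^5)$. Hence $I_\alpha^G=\frac12\log(1+sP_3)+O(\rho^4)$. By \eqref{eq:root} and \eqref{eq:value},
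\begin{align*}
I_\alpha^*-I_\alpha^G=\frac{s\rho^3}{48}\big[(3-a_4)^2-(\bar\kappa-a_4)^2\big]+o(\rho^3).
\end{align*}
Substituting $a_4=3(2-\alpha)$ and $\rho^3=8\delta^{3/2}$ gives \eqref{eq:gain}, and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

The case $\alpha=0$ is the one left open in \cite{yan}.

\begin{corollary}\label{cor:laplace}
Fix $s$ and $\bar P$, and impose $\D(p_0\|p_1)\le\delta$. As $\delta\to0$, the variable $(4\delta)^{-1/4}\x^*$ converges in distribution to the Laplace law with density $2^{-1/2}e^{-\sqrt2|u|}$, and
\begin{align*}
I_0^*=s\sqrt\delta+\Big(\frac{4s}3-s^2\Big)\delta+\Big(\frac{53s}{18}-\frac{8s^2}3+\frac{4s^3}3\Big)\delta^{3/2}+o(\delta^{3/2}).
\end{align*}
\end{corollary}
\begin{IEEEproof}
Here $M^*(t)=1/(1-t^2/2)$, which is the moment generating function of the stated law. Also $\bar\kappa=6$ and $\Phi_6(p)=\frac14p^2-\frac13p^3+\frac3{16}p^4$. Inverting gives $P_6=\rho+\frac23\rho^2+\frac{53}{72}\rho^3+O(\rho^4)$, which we substitute into \eqref{eq:value}.
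\end{IEEEproof}

The limit law depends on neither $s$ nor $\bar P$. The proof also shows that a constellation with at most three points and kurtosis $\bar\kappa$ attains $I_\alpha^*$ up to $o(\delta^{3/2})$. Thus \eqref{eq:limit} is in general finer than what the expansion of the mutual information reveals.

\section{With $F_\alpha\le\delta$ as the Covertness Constraint: Fixed Budget}\label{sec:fixed}

In this section we describe $\mu^*$ itself. If $\N(0,\bar P)$ is feasible, it is the solution. If $\alpha=1$, the solution is Gaussian by \cite[Theorem~1]{yan}. We show that in every other case the solution is discrete, and we then find it exactly for $\alpha>5/3$ and small $\delta$.

\subsection{The Optimal Signalling Is Discrete}

\begin{theorem}\label{thm:discrete}
Let $\alpha\ne1$, let $s,\delta,\bar P\in(0,\infty)$, and suppose that $F_\alpha(\N(0,\bar P))>\delta$.
\begin{enumerate}
\item If $\alpha>1$, the support of $\mu^*$ is finite.
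\item If $\alpha<1$, the support of $\mu^*$ is infinite, every bounded interval contains only finitely many of its points, and $m_2(\mu^*)=\bar P$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We drop the subscript $\mu^*$ from $L$, $r$, $d$, $i$ and $\Psi$. By Proposition~\ref{prop:kkt}, $\lambda>0$ and the support lies in the zero set of the entire function $\Psi-c^*$.

Let $\alpha>1$. For large $|x|$ we have $d(x)\ge\frac12f'(L(x))-C$, which grows at least exponentially, while $i(x)=O(x^2)$. Hence $\Psi(x)\to\infty$ as $|x|\to\infty$. The real zeros of $\Psi-c^*$ are then bounded and isolated, so they are finite in number.

Let $\alpha<1$. Now $f'(L)$ and $d$ are bounded. Since $r(z)\to0$ as $|z|\to\infty$, we have $i(x)\to\infty$. Thus \eqref{eq:kkt} forces $\gamma>0$, and $m_2(\mu^*)=\bar P$. If the support were bounded, \eqref{eq:di} would give $i(x)\ge sx^2/2-C|x|-C$, and \eqref{eq:kkt} would force $\gamma\ge s/2$. Then $J(\mu^*)\ge\lambda\delta>0=J(e_0)$, a contradiction. So the support is unbounded.

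It remains to show that $\Psi$ is not constant. Suppose that it is. Then
\begin{align}\label{eq:const}
\lambda G_1[f'(L)]+G_{1/s}[\log r]
\end{align}
is a polynomial of degree at most two. Each $G_v$ is injective and maps these polynomials onto themselves. We may therefore cancel the smaller of the two smoothings in \eqref{eq:const}. Below, $Q$ denotes a polynomial of degree at most two. The functions $L$ and $r$ are entire and bounded by $Ce^{C|\zeta|^2}$ for $\zeta\in\mathbb C$. We claim that one of them has no complex zero.
\begin{itemize}
\item If $s>1$, then $\log r=Q-\lambda G_{1-1/s}[f'(L)]$ on $\mathbb R$. Thus $r$ is the exponential of an entire function and has no zero.
\item If $s<1$, then $\lambda f'(L)=Q-G_{1/s-1}[\log r]$ on $\mathbb R$. Thus $W=L^{\alpha-1}$ extends to an entire function.
\item If $s=1$, then $r=p_0L$ and $\lambda f'(L)+\log L=Q$. Differentiation gives $\lambda W=Q'L/L'-1$. Thus $W$ extends to a meromorphic function that has no pole at any zero of $L$.
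\end{itemize}
In the last two cases, the identity $W'/W=(\alpha-1)L'/L$ holds on $\mathbb R$ and hence on $\mathbb C$. Comparing residues, and using $\alpha<1$, we see that every zero of $L$ would be a pole of $W$. So $L$ has no zero, which proves the claim.

By Hadamard's factorization theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Hence $r$ or $p_1$ is a Gaussian density, and dividing characteristic functions shows that $\mu^*$ is Gaussian. Then $i$ is a polynomial. Since $\Psi$ is constant and $\lambda>0$, so is $d$. But $d$ is bounded, so $d$ and hence $L$ are constant. This means $\mu^*=e_0$, contrary to Proposition~\ref{prop:kkt}.
\end{IEEEproof}

For $\alpha<1$ and small $\delta$, the optimal input therefore has two scales. Almost all of its probability lies on a fine constellation whose shape approaches that of $\mathbf u_\alpha$. Almost all of its power $\bar P$ is carried by symbols whose total probability is smaller than every power of $\delta$, by Lemma~\ref{lem:tail}. In particular, for $\alpha<1$ the convergence in \eqref{eq:limit} does not extend to second moments.

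\subsection{BPSK Is Optimal for $\alpha>5/3$ and Small Budgets}

\begin{theorem}\label{thm:bpsk}
Fix $\alpha>5/3$ and $s,\bar P\in(0,\infty)$. For all sufficiently small $\delta$, the solution of \eqref{opt} is $\nu=\frac12(e_{\sqrt P}+e_{-\sqrt P})$, where $P\sim2\sqrt\delta$ satisfies $F_\alpha(\nu)=\delta$.
\end{theorem}
\begin{IEEEproof}
Such a $P\le\bar P$ exists by \eqref{eq:FI} and continuity. In the definition of $\Psi_\nu$, take $\gamma=0$ and $\lambda=i_\nu'(\sqrt P)/d_\nu'(\sqrt P)$, so that $\Psi_\nu'(\sqrt P)=0$. Both $i_\nu$ and $d_\nu$ are even, so \eqref{eq:der} with $j=2$ gives $\lambda\sim s/P$.

Let $\beta=\alpha-1>\frac23$, $u=\tanh^2t$ and $v=1-u$. Differentiation gives
\begin{align*}
\frac{(\cosh^\beta t)^{(4)}}{\cosh^\beta t}=\beta^4u^2+\beta(6\beta^2-8\beta+4)uv+\beta(3\beta-2)v^2,\qquad (\log\cosh t)^{(4)}=4uv-2v^2 .
\end{align*}
The three coefficients in the first expression are positive, so $(\cosh^\beta t)^{(4)}\ge c$ on $\mathbb R$. The second expression is at most $2$ in absolute value. Since $L_\nu(y)=e^{-P/2}\cosh(\sqrt P\,y)$, it follows from \eqref{eq:di} that, for small $\delta$,
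\begin{align*}
\Psi_\nu^{(4)}(x)\ge P^2(c\lambda-2s^4)>0\qquad\text{for all }x\in\mathbb R .
\end{align*}
As $\Psi_\nu'''(0)=0$, the function $\Psi_\nu'$ is strictly convex on $[0,\infty)$. It vanishes at $0$ and $\sqrt P$, so it is negative between these points and positive beyond them. Thus $\Psi_\nu$ attains its minimum at $\pm\sqrt P$. By \eqref{eq:tangent}, every feasible $\mu$ satisfies $J(\mu)\ge J(\nu)$, that is, $I(\mu)\le I(\nu)+\lambda(F_\alpha(\mu)-\delta)\le I(\nu)$.
\end{IEEEproof}

For $\alpha=2$ we have $F_2(\nu)=(\cosh P-1)/2$, so the optimal power is $\operatorname{arcosh}(1+2\delta)$. For $\alpha<5/3$ the limit in Theorem~\ref{thm:main} is not binary, so BPSK is not optimal for small $\delta$.

\section{Loss of Gaussian Signalling}\label{sec:gauss}

In Theorem~\ref{thm:main} the loss of Gaussian signalling is of lower order. We now give two regimes in which it is an unbounded factor. The second concerns the exact constraint $\mathcal V_T(p_0,p_1)\le\epsilon$ on one observation, under which \cite{yan} observed numerically that Gaussian signalling is suboptimal. Total variation is not additive, so that statement does not carry over to long blocks.

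\begin{proposition}\label{prop:gap}
Fix $s\in(0,\infty)$.
\begin{enumerate}
\item For fixed $\delta>0$ and $\bar P\to\infty$, we have $I_0^*\sim\frac12(1-e^{-\delta})\log\bar P$, while $I_0^G$ stays bounded.
\item For fixed $\bar P$ and $\epsilon\to0$, the supremum of $I(\mu)$ subject to $\mathcal V_T(p_0,p_1)\le\epsilon$ and $m_2(\mu)\le\bar P$ is $(\frac32+o(1))\,\epsilon\log\frac1\epsilon$, while Gaussian signalling achieves only $O(\epsilon)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The claims on Gaussian signalling follow from $F_0(\N(0,p))=\frac12(\log(1+p)-\frac p{1+p})$ and from \eqref{eq:test}, whose left side is $1-(1+p/2)^{-1/2}$ for $\N(0,p)$.

For the lower bounds take $\mu=(1-t)e_0+t\,\N(0,\bar P/t)$, and let $\mathbf b$ indicate the event $\x\ne0$. Then
\begin{align*}
I(\mu)=I(\mathbf b;\z)+\frac t2\log\Big(1+\frac{s\bar P}t\Big),\qquad L_\mu\ge1-t,\qquad \mathcal V_T(p_0,p_1)\le t .
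\end{align*}
In part 1) choose $t=1-e^{-\delta}$, so that $F_0=-\E[\log L_\mu]\le\delta$. In part 2) choose $t=\epsilon$. The test $|\z|>\log(1/\epsilon)$ recovers $\mathbf b$ with error probability $O(\epsilon^{3/2}\log\frac1\epsilon)$. Fano's inequality gives $I(\mathbf b;\z)=h_b(\epsilon)-o(\epsilon)$, so $I(\mu)=\omega(\epsilon)-o(\epsilon)$.

For the upper bounds fix a large $A$, and let $\tau=\mu(|x|>A)$ and $\eta=\Pr(|\w|>A/2)$. The event $|\y|>A/2$ has probability $\eta$ under $\mathcal H_0$ and at least $\tau(1-\eta)$ under $\mathcal H_1$. In part 1), data processing gives
\begin{align*}
\delta\ge-h_b(\eta)-(1-\eta)\log\big(1-\tau(1-\eta)\big).
\end{align*}
Thus $\tau\le t_A$, where $t_A$ does not depend on $\bar P$ and tends to $1-e^{-\delta}$ as $A\to\infty$. By \eqref{eq:split}, $I(\mu)\le\frac12t_A\log\bar P+O(1)$ for fixed $A$. We let $\bar P\to\infty$ and then $A\to\infty$.

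In part 2), put $\pi(x)=\Pr(|x+\w|>A/2)-\eta$, so that $\int\pi\,d\mu\le\epsilon$. The function $\pi$ is even and increasing in $|x|$, with $\pi(0)=0$, $\pi''(0)>0$ and $\pi(A)\ge1-2\eta$. Hence $\tau\le\epsilon/(1-2\eta)$, and $m_2(\mu_A)=O(\epsilon)$ for fixed $A$. By \eqref{eq:split}, $I(\mu)\le\omega(\epsilon/(1-2\eta))+O(\epsilon)$. We let $\epsilon\to0$ and then $A\to\infty$.
\end{IEEEproof}

Table~\ref{tab} collects the results on problem \eqref{opt}.

\begin{table}[ht]
\caption{Optimal signalling when the covertness constraint excludes $\N(0,\bar P)$}
\label{tab}
\centering
\begin{tabular}{c||c|c}\hline
\textbf{Order} & \textbf{Optimal input} & \textbf{Rescaled limit as $\delta\to0$}\\ \hline\hline
$\alpha=0$, i.e., $\D(p_0\|p_1)$ & Infinite constellation & Laplace\\
$\alpha<1$ & Infinite constellation & Variance-gamma\\
$\alpha=1$, i.e., $\D(p_1\|p_0)$ & Gaussian \cite{yan} & Gaussian\\
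$1<\alpha<9/7$ & Finite constellation & $n(\alpha)\ge4$ points\\
$9/7\le\alpha<5/3$ & Finite constellation & Three points\\
$\alpha=5/3$ & Finite constellation & BPSK\\
$\alpha>5/3$ & Finite constellation; BPSK for small $\delta$ & BPSK\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We studied the i.i.d. input that maximizes mutual information over AWGN channels under an average power limit and an $\alpha$-divergence covertness constraint. Once that constraint excludes the full-power Gaussian input, Gaussian signalling is optimal only for $\alpha=1$, and the optimal input is otherwise discrete. We found its limiting shape for every order as the budget vanishes, together with the gain over Gaussian signalling. Under the reverse KL constraint the limiting shape is the Laplace law. For $\alpha\ne1$, we have located the mass points at a fixed budget only in the BPSK regime of Theorem~\ref{thm:bpsk}. Locating them in the other cases remains open.

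\begin{thebibliography}{99}

\bibitem{bash} B. A. Bash, D. Goeckel, and D. Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.

\bibitem{wang} L. Wang, G. W. Wornell, and L. Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{bloch} M. R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.

\bibitem{zhang} Q. Zhang, M. R. Bloch, M. Bakshi, and S. Jaggi, ``Undetectable radios: Covert communication under spectral mask constraints,'' arXiv:2001.01201.

\bibitem{yan} S. Yan, Y. Cong, S. V. Hanly, and X. Zhou, ``Gaussian signalling for covert communications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~7, 2019, arXiv:1807.00719.

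\bibitem{bendary} A. Bendary, A. Abdelaziz, and C. E. Koksal, ``Achieving positive covert capacity over MIMO AWGN channels,'' arXiv:1910.13652.

\bibitem{ma} S. Ma, Y. Zhang, H. Sheng, H. Li, J. Shi, L. Yang, Y. Wu, N. Al-Dhahir, and S. Li, ``Optimal probabilistic constellation shaping for covert communications,'' arXiv:2208.14027.

\bibitem{peak} ``Optimal signaling for covert communications under peak power constraint,'' journal article, record at \url{https://pure.bit.edu.cn/en/publications/optimal-signaling-for-covert-communications-under-peak-power-cons}.

\bibitem{qi} C. Qi and T. Koch, ``The covert capacity of noncoherent Rayleigh-fading channels under forward and reverse relative entropy constraints,'' arXiv:2612.42295.

\bibitem{smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, no.~3, 1971.

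\bibitem{duty} L. Zhang, H. Li, and D. Guo, ``Capacity of Gaussian channels with duty cycle and power constraints,'' arXiv:1209.4687.

\bibitem{fahs} J. Fahs and I. Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' arXiv:1602.00878.

\bibitem{wu} Y. Wu and S. Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. 48th Allerton Conf. Commun., Control, Comput.}, 2010.

\bibitem{abbe} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\bibitem{verdu} S. Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.

\bibitem{luenberger} D. G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{akhiezer} N. I. Akhiezer, \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd, 1965.

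\end{thebibliography}

\end{document}
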